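\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sphere}{\mathbb{S}^{d-1}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\one}{{\boldsymbol{1}}}
\newcommand{\gae}{\mathsf{g}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\Gae}{\mathsf{G}}
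\newcommand{\Linf}{\mathsf{L}^\infty}
\newcommand{\salg}{\mathfrak{F}}
\newcommand{\ssalg}{\mathfrak{A}}
\newcommand{\falg}{\mathfrak{B}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sX}{\mathcal{X}_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{\rho_{\mathrm{H}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dfc}{def}

\begin{document}

\title{Exact and approximate translation equivariance of set-valued
  functionals of random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A scalar gauge, such as a quantile or an expectile, commutes with
  adding constants. The set-valued counterpart of this property is to
  commute with the Minkowski addition of convex sets that are
  deterministic or, in the conditional setting, measurable with
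  respect to the conditioning $\sigma$-algebra. We show that this is
  very restrictive in dimension $d\geq2$. On random closed convex sets
  containing the origin, a functional with nonempty closed convex
  values that fixes $\{0\}$ and has this property is a supremum of
  weighted (conditional) expectations. In particular, an unconditional
  set-valued gauge of Fissler and Molchanov has it only if the scalar
  gauge is subadditive.

  We then bound from below the error made by other
  constructions. Consider an unconditional functional of bounded random
  convex sets that is law-determined, monotone, constant preserving
  and equivariant under shifts and positive scalings. If it commutes
  with Minkowski addition up to an error $\eps\in(0,1)$ on subsets of
  the unit ball, then its nonempty values on these sets are within
  $35\eps(1+\log(1/\eps)/\log d)$ of those of a sublinear gauge. This
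  is optimal up to an absolute factor for all $d\geq2$ and all $\eps$,
  and no bound that vanishes with $\eps$ holds for functionals that are
  not law-determined. Finally, all set-valued gauges satisfy a weaker
  identity, which characterises them among the orthogonally
  equivariant functionals of the above class.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Quantiles and risk measures of random vectors are often sets. Examples
are the half-space depth-trimmed regions surveyed by \citet{NSW19}, the
set-valued risk measures of \citet{HH10} and the cone quantiles of
\citet{HK18}. A general construction of such sets was suggested by
\citet{FM25}. Its input is a \emph{gauge} $\gae$, that is, a
law-determined monotone functional of random variables that commutes
with shifts and positive scalings. Applying $\gae$ to the support
function $h(\bX,\cdot)$ of a random closed convex set $\bX$ in $\R^d$
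produces the \emph{set-valued gauge}
\begin{equation}
  \label{eq:G}
  \Gae(\bX)=\bigcap_{w\in\Sphere}
  \big\{x\in\R^d:\langle x,w\rangle\leq\gae(h(\bX,w))\big\}.
\end{equation}
There is also a version conditional on a $\sigma$-algebra $\ssalg$. An
attractive feature of this construction is that $\gae$ need not be
convex, so that quantiles are included.

Theorem~4.5 of \citet{FM25} lists five properties of set-valued
gauges. The last of them, called translation equivariance, reads in
the unconditional case
\begin{equation}
  \label{eq:TE}
  \Gae(\bX+Z)=\Gae(\bX)+Z
  \qquad\text{if }\Gae(\bX)\neq\emptyset,
\end{equation}
where $Z$ is a deterministic closed convex set. It is a natural
requirement. If $Z$ is a set of admissible transactions or a known
margin of error, then \eqref{eq:TE} says that $Z$ can be taken into
account either before or after the gauge is computed. However, the
intersection in \eqref{eq:G} may fail to touch some of its
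half-spaces, and the argument given for \eqref{eq:TE} yields only the
inclusion $\supseteq$. Example~\ref{ex:quantile} below shows that
\eqref{eq:TE} fails for the quantile of any level in $(0,1)$. This
raises the question of how much of \eqref{eq:TE} can be achieved, by
\eqref{eq:G} or by any other construction. We give three answers for
$d\geq2$.

First, we solve the functional equation \eqref{eq:TE} on random sets
containing the origin. The solutions $\Phi$ with nonempty closed convex
values and $\Phi(\{0\})=\{0\}$ are exactly those given by
\begin{displaymath}
  h(\Phi(\bX),w)=\sup_{\gamma\in\sM}\E\big(\gamma\,h(\bX,w)\big)
\end{displaymath}
for a family $\sM$ of probability densities, and the same holds
conditionally (Theorem~\ref{thr:rigidity}). Thus monotonicity,
homogeneity, subadditivity and the Fatou property all follow from
\eqref{eq:TE}.

Second, and this is the main result, we find the smallest possible
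error in \eqref{eq:TE}. Let $\Phi$ be an unconditional functional of
bounded random sets that is law-determined, monotone, constant
preserving and equivariant under shifts and positive scalings. Let
$\dfc(\Phi)$ be the largest Hausdorff distance between the two sides of
\eqref{eq:TE}, and let $\Delta$ be the uniform distance from $\Phi$ to
the family of sublinear set-valued gauges. Both are computed over
random subsets of the unit ball on which $\Phi$ is not empty. If
$\Delta>0$, then
\begin{equation}
  \label{eq:lower}
  \dfc(\Phi)\geq \frac{2^{-9}\,\Delta}{1+\log(2/\Delta)/\log d}\,,
\end{equation}
see Theorem~\ref{thr:stability} and Corollary~\ref{cor:lower}. The
logarithmic factor and its dependence on the dimension are optimal,
even among set-valued gauges (Theorem~\ref{thr:sharp}). Dependence on
the law alone, which plays no role in the exact result, is essential
here: without it, the defect can be arbitrarily small while
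$\Delta\geq1/2$ (Proposition~\ref{prop:no-law}).

Third, on bounded random sets every set-valued gauge satisfies the
weaker identity $\Gae(\bX+Z)\ominus Z=\Gae(\bX)$, where $Z$ is compact
and $\ominus$ is the Minkowski difference. Among orthogonally
equivariant functionals from the above class, this identity singles out
the construction \eqref{eq:G} (Theorem~\ref{thr:erosion}).

The closest earlier work is that of \citet{MM21}, who take
monotonicity, homogeneity and subadditivity as axioms and derive dual
representations under a semicontinuity assumption. \citet{GHW13} showed
that continuous operations on convex bodies that commute with
invertible linear maps also commute with projections, and described
these operations by means of support functions. For depth-trimmed
regions, the gap between \eqref{eq:G} and an identity for support
functions is the gap between the weak and strong projection properties
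of \citet{Dyc04}. That aggregation carried out separately in each
direction must be linear or convex is familiar from opinion pooling and
social choice, see \citet{McC81} and \citet{DGT13}. The first step in
our proof of Theorem~\ref{thr:rigidity} is of this kind.

The bound \eqref{eq:lower} is a stability result in the sense of
\citet{HU52}, who proved that an almost convex function on $\R^m$ is
close to a convex one. The best constant in their theorem has order
$\log m$, and the theorem fails in infinite dimensions, see
\citet{Cho84}, \citet{CP93}, \citet{Lac99} and \citet{DHR00}. Gauges are
defined on an infinite-dimensional space. We show that, being
law-determined, they behave at precision $\eps$ as if the dimension
were a power of $1/\eps$.

Section~\ref{sec:gauges} fixes the notation and gives the example with
quantiles. Section~\ref{sec:rigidity} deals with exact equivariance in
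the conditional setting; the later sections are
unconditional. Section~\ref{sec:scalar} proves a stability result for
scalar gauges, which Section~\ref{sec:defect} turns into the lower
bound. Section~\ref{sec:examples} constructs the extremal gauges, and
Section~\ref{sec:characterisation} contains the characterisation of
\eqref{eq:G}.

\section{Gauges and set-valued functionals}
\label{sec:gauges}

\subsection{Scalar gauges}

Throughout, the probability space $(\Omega,\salg,\P)$ is complete and
atomless. Write $\Linf$ for the space of essentially bounded random
variables, $\sI$ for the family of random variables with values in
$[0,1]$, and $\osc\xi=\esssup\xi-\essinf\xi$.

\begin{definition}
  A \emph{gauge} is a map $\gae:\Linf\to\R$ such that
  \begin{enumerate}[(g1)]
  \item $\gae(\xi)$ depends only on the distribution of $\xi$;
  \item $\gae(c)=c$ for $c\in\R$;
  \item $\gae(c\xi)=c\,\gae(\xi)$ for $c>0$;
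  \item $\gae(\xi)\leq\gae(\eta)$ if $\xi\leq\eta$ a.s.;
  \item $\gae(\xi+c)=\gae(\xi)+c$ for $c\in\R$.
  \end{enumerate}
  A subadditive gauge is called \emph{sublinear} and is usually denoted
  by $\ve$.
\end{definition}

The gauges of \citet{FM25} are defined on larger families, which
include $\Linf$ and all random variables with values in $[0,\infty]$. By
(g4) and (g5),
\begin{equation}
  \label{eq:lip}
  |\gae(\xi)-\gae(\eta)|\leq\|\xi-\eta\|_\infty.
\end{equation}
We use two standard examples. The lower quantile
$\mathsf{q}^-_\alpha(\xi)=\inf\{t:\P\{\xi\leq t\}\geq\alpha\}$,
$\alpha\in(0,1)$, is a gauge. The right-average quantile
$(1-\alpha)^{-1}\int_\alpha^1\mathsf{q}^-_t(\xi)\,dt$, $\alpha\in[0,1)$,
is a sublinear gauge.

\subsection{Set-valued gauges}

Let $B$ be the closed unit ball and $b_1,\dots,b_d$ the standard basis
in $\R^d$, and let $\dH$ denote the Hausdorff distance. The support
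function of a set $F$ is $h(F,w)=\sup_{x\in F}\langle x,w\rangle$. Put
$H_w(t)=\{x:\langle x,w\rangle\leq t\}$, with
$H_w(\infty)=\R^d$. Minkowski sums are always understood to be closed. A
random closed convex set is called \emph{bounded} if it is almost surely
nonempty and contained in a deterministic ball. Random sets that are
almost surely equal are identified. We refer to \citet{Mol17} and
\citet{Sch14} for background.

For a map $\Phi$ from random closed convex sets to closed convex sets,
the unconditional versions of the properties from
\citet[Theorem~4.5]{FM25} are the following, where $Z$ is any
deterministic nonempty set from the domain of $\Phi$:
\begin{enumerate}[(G1)]
\item $\Phi(\bX)$ depends only on the distribution of $\bX$;
\item $\Phi(Z)=Z$;
\item $\Phi(\Gamma\bX)=\Gamma\Phi(\bX)$ for invertible matrices $\Gamma$;
\item $\Phi(\bX)\subseteq\Phi(\bY)$ if $\bX\subseteq\bY$ a.s.;
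\item $\Phi(\bX+Z)=\Phi(\bX)+Z$ if $\Phi(\bX)\neq\emptyset$.
\end{enumerate}
In the cited theorem (G5) is stated for random summands. Its proof
treats them as $\ssalg$-measurable, and we read the property in this
weaker sense.

The map $\Gae=\Gae_\gae$ from \eqref{eq:G} satisfies (G1)--(G4) and the
inclusion $\Gae(\bX+Z)\supseteq\Gae(\bX)+Z$. If $\xi\in\Linf$ is
nonnegative, the segment $[0,\xi z]$ has support function
$\xi\langle z,w\rangle_+$, so that
\begin{equation}
  \label{eq:segment}
  \Gae([0,\xi z])=[0,\gae(\xi)z],\qquad z\in\R^d.
\end{equation}
If $\ve$ is sublinear and $\bX$ is bounded, then $\ve(h(\bX,w))$ is a
finite sublinear function of $w$. Hence,
\begin{equation}
  \label{eq:exact}
  h(\Gae_\ve(\bX),w)=\ve(h(\bX,w)),
\end{equation}
and (G5) holds on bounded sets. For quantiles it does not.

\begin{example}[Quantiles]
  \label{ex:quantile}
  Let $d\geq2$ and $\gae=\mathsf{q}^-_\alpha$ with $\alpha\in(0,1)$. Take
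  $c,s>0$ with $c^2+s^2=1$, and let $F_\pm$ be the segments joining
  $-b_1$ to $cb_1\pm sb_2$. Let $\bX$ equal each of $F_+$ and $F_-$ with
  probability $p=\min(1-\alpha,1/2)$, and let $\bX=\{-b_1\}$
  otherwise. Each of the two segments contains $\bX$ with probability
  $1-p\geq\alpha$, and so contains $\Gae(\bX)$. Since $-b_1\in\bX$ a.s.,
  we get $\Gae(\bX)=\{-b_1\}$.

  Now let $Z=[-sb_2,sb_2]$. The point $cb_1$ belongs to $\bX+Z$ with
  probability $2p>1-\alpha$, whence $cb_1\in\Gae(\bX+Z)$. Its distance
  from $\Gae(\bX)+Z$ is $1+c$, which can be made arbitrarily close to
  the diameter of the ball $B\supseteq\bX$.
\end{example}

\section{Translation equivariant conditional functionals}
\label{sec:rigidity}

Fix a sub-$\sigma$-algebra $\ssalg\subseteq\salg$ containing the null
sets. Let $\sX$ be the family of all random closed convex sets in $\R^d$
that almost surely contain the origin. They may be unbounded, and no
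integrability is assumed. A \emph{conditional density} is a random
variable $\gamma\geq0$ with $\E(\gamma|\ssalg)=1$. We let
$0\cdot\infty=0$.

Two known facts are needed. The first is the representation of
conditional coherent risk measures due to \citet{DS05}, written here
with the opposite sign. Suppose that $\ve$ maps $\Linf$ to its
$\ssalg$-measurable elements, is monotone and subadditive, satisfies
$\ve(t\xi+c)=t\ve(\xi)+c$ for bounded $\ssalg$-measurable $t\geq0$ and
$c$, and is continuous from below, that is,
$\ve(\xi_n)\uparrow\ve(\xi)$ if $\xi_n\uparrow\xi$. Then
\begin{equation}
  \label{eq:DS}
  \ve(\xi)=\esssup_{\gamma\in\sM}\E(\gamma\xi|\ssalg)
\end{equation}
for a nonempty family $\sM$ of conditional densities. The second fact is
that two $\ssalg$-measurable random closed convex sets coincide if their
support functions agree almost surely at each $\ssalg$-measurable
direction $W$, see \citet[Corollary~3.6]{LM19}.

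\begin{theorem}
  \label{thr:rigidity}
  Let $d\geq2$, and let $\Phi$ map $\sX$ to almost surely nonempty
  $\ssalg$-measurable random closed convex sets. Assume that
  $\Phi(\{0\})=\{0\}$ and
  \begin{equation}
    \label{eq:G5cond}
    \Phi(\bX+\bZ)=\Phi(\bX)+\bZ
  \end{equation}
  for all $\bX\in\sX$ and all $\ssalg$-measurable $\bZ\in\sX$. Then there
  is a nonempty family $\sM$ of conditional densities such that
  \begin{equation}
    \label{eq:repr}
    h(\Phi(\bX),W)=\esssup_{\gamma\in\sM}
    \E\big(\gamma\,h(\bX,W)\,\big|\,\ssalg\big)
  \end{equation}
  for all $\bX\in\sX$ and all $\ssalg$-measurable random vectors
  $W$. Conversely, each such family defines by \eqref{eq:repr} a unique
  map with these properties.
\end{theorem}
\begin{proof}
  Directions $U,V,W$ are assumed to be $\ssalg$-measurable and almost
  surely nonzero, and $\xi,\eta,\zeta$ take values in $[0,\infty]$. Put
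  $f(W,\xi)=h(\Phi(H_W(\xi)),W)$. Since $\bX+H_W(0)=H_W(h(\bX,W))$,
  equation \eqref{eq:G5cond} yields
  \begin{equation}
    \label{eq:local}
    h(\Phi(\bX),W)=f(W,h(\bX,W)).
  \end{equation}
  In particular, $\bX=\{0\}$ gives $f(W,0)=0$.

  Let $U$ and $V$ be almost surely linearly independent, and let
  $\zeta\leq\xi+\eta$. The set
  $H_U(\xi)\cap H_V(\eta)\cap H_{U+V}(\zeta)$ belongs to $\sX$. Using
  $\langle x,U\rangle$ and $\langle x,V\rangle$ as two coordinates, we
  see that its support function at $U$, $V$ and $U+V$ equals $\xi$,
  $\eta$ and $\zeta$. The support function of its image under $\Phi$ is
  subadditive, and so
  \begin{equation}
    \label{eq:three}
    f(U+V,\zeta)\leq f(U,\xi)+f(V,\eta).
  \end{equation}
  Choosing $V=W-U$, $\eta=0$ and $\zeta=\xi$ shows that
  $f(W,\xi)\leq f(U,\xi)$ whenever $U$ and $W$ are almost surely linearly
  independent. By symmetry, equality holds. For arbitrary $U$ and $W$,
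  there is a deterministic vector that is almost surely parallel to
  neither of them, because $d\geq2$ and at most countably many lines
  through the origin contain $U$ or $W$ with positive probability. Thus,
  $f(W,\xi)=\ve(\xi)$ does not depend on $W$.

  By \eqref{eq:three}, $\ve$ is monotone and subadditive. For an
  $\ssalg$-measurable $t\in(0,\infty)$ we have $H_{tW}(t\xi)=H_W(\xi)$,
  whence $\ve(t\xi)=t\ve(\xi)$. Taking $\bZ=cB$ in \eqref{eq:G5cond} gives
  $\ve(\xi+c)=\ve(\xi)+c$ for $\ssalg$-measurable $c\in[0,\infty)$.

  Next, let $\xi_n\uparrow\xi$. Let $\bX$ be the closed convex hull of
  the origin and the points $\min(\xi_n,n)b_1-n^2b_2$, $n\geq1$. Then
  $h(\bX,b_1)=\xi$. Furthermore,
  \begin{displaymath}
    h(\bX,b_1+b_2/m)\leq\min(\xi_m,m),\qquad m\geq1,
  \end{displaymath}
  since the points with $n\geq m$ contribute at most $n-n^2/m\leq0$. The
  support function of $\Phi(\bX)$ is lower semicontinuous, so that
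  \eqref{eq:local} implies
  $\ve(\xi)\leq\liminf_m\ve(\min(\xi_m,m))$. Together with monotonicity,
  this shows that $\ve(\xi_n)\uparrow\ve(\xi)$.

  Extend $\ve$ from bounded nonnegative random variables to $\Linf$ by
  adding constants. The extension is Lipschitz in the uniform norm, so
  that homogeneity also holds for factors $t$ that may vanish. Hence,
  \eqref{eq:DS} holds on $\Linf$. Both sides of \eqref{eq:DS} are
  continuous from below, so it holds for all $\xi$ with values in
  $[0,\infty]$. Now \eqref{eq:repr} follows from \eqref{eq:local}.

  For the converse, fix $\bX\in\sX$ and consider all random vectors
  $Y=\E(\gamma X|\ssalg)$, where $\gamma\in\sM$ and $X$ is a bounded
  random vector with $X\in\bX$ a.s. For each $x\in\mathbb{Q}^d$, choose
  countably many of them that realise the essential infimum of
  $\|x-Y\|$. Let $\Phi(\bX)$ be the closed convex hull of all chosen
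  vectors. It almost surely contains each $Y$, so that
  $h(\Phi(\bX),W)$ is the essential supremum of $\langle Y,W\rangle$.
  This is at most the right-hand side of \eqref{eq:repr}. The opposite
  inequality follows by monotone convergence, if $X$ is taken to be a
  measurable maximiser of $\langle\cdot,W\rangle$ on $\bX\cap RB$ and
  $R\uparrow\infty$. Uniqueness, the normalisation and \eqref{eq:G5cond}
  follow by comparing support functions at $\ssalg$-measurable
  directions.
\end{proof}

The assumptions are met by every conditional functional that satisfies
(G2), (G4) and (G5), since then $0\in\Phi(\bX)$ for $\bX\in\sX$. For such
a functional, \eqref{eq:repr} extends to each $\bX$ that has a bounded
selection and an almost surely nonempty value: apply it to $\bX+RB$ with
a large $R$ and subtract $R\|W\|$.

\begin{corollary}
  Let $d\geq2$, and let the gauge $\gae$ be defined also on random
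  variables with values in $[0,\infty]$. Then $\Gae$ satisfies (G5) on
  $\sX$ if and only if $\gae$ is subadditive and continuous from below on
  these variables.
\end{corollary}
\begin{proof}
  Since $\Gae(H_w(\xi))=H_w(\gae(\xi))$, the map $\ve$ from the above
  proof is $\gae$. Conversely, the two properties yield \eqref{eq:DS}
  with trivial $\ssalg$, and then $\Gae$ is the map given by
  \eqref{eq:repr}.
\end{proof}

\begin{remark}[Role of the assumptions]
  If $d=1$, every set-valued gauge satisfies (G5), since a nonempty
  intersection of two opposite half-lines keeps their end-points. The
  normalisation is needed for homogeneity. Indeed, the formula
  \begin{displaymath}
    h(\Phi(\bX),w)=s\log\E e^{h(\bX,w)/s},\qquad s=w_1+\dots+w_d,
  \end{displaymath}
  for nonzero $w\in\R_+^d$, with the value $\infty$ outside $\R_+^d$,
  defines a solution of (G5) with $\Phi(\{0\})=\R_-^d$. Its right-hand
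  side is a support function, being the supremum of
  $\E(\gamma h(\bX,w))-s\E(\gamma\log\gamma)$ over bounded densities
  $\gamma$. On the other hand, \eqref{eq:three} does not use the
  normalisation. For this reason, (G5) forces a gauge to be subadditive
  even if it is imposed only on sets with $\bX=\bX+\mathbb{C}$, where
  $\mathbb{C}$ is a deterministic convex cone whose polar contains two
  linearly independent vectors.
\end{remark}

\section{Almost subadditive gauges}
\label{sec:scalar}

The next result shows that, for a law-determined gauge, an approximate
Jensen inequality for $n$ terms implies one for any number of terms.

\begin{proposition}
  \label{prop:scalar}
  Let $\gae$ be a gauge. Assume that, for some $n\geq1$ and
  $\delta\geq0$,
  \begin{equation}
    \label{eq:jensen-n}
    \gae\Big(\frac1n\sum_{i=1}^n\xi_i\Big)
    \leq\frac1n\sum_{i=1}^n\gae(\xi_i)+\delta,
    \qquad \xi_1,\dots,\xi_n\in\sI.
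  \end{equation}
  Put $\kappa=2\delta+10/\sqrt n$. Then there is a sublinear gauge $\ve$
  such that
  \begin{equation}
    \label{eq:sandwich}
    \gae(\xi)\leq\ve(\xi)\leq\gae(\xi)+\kappa\osc\xi,
    \qquad\xi\in\Linf.
  \end{equation}
\end{proposition}
\begin{proof}
  \emph{Step 1.} Let $\falg$ be generated by a finite partition into
  events $A_j$ of positive probability. We claim that
  \begin{equation}
    \label{eq:dilatation}
    \gae(\E(\xi|\falg))\leq\gae(\xi)+\delta+1/n,\qquad\xi\in\sI.
  \end{equation}
  This is a quantitative form of the usual averaging argument for
  law-determined convex functionals, cf.\ \citet{JST06}. Let
  $q_j:[0,1)\to[0,1]$ be a quantile function of $\xi$ given $A_j$. Since
  there are no atoms, there is a random variable $\upsilon$ that is
  uniform on $[0,1)$ given each $A_j$. For $l=1,\dots,n$, define
  $\xi_l=q_j((\upsilon+l/n)\bmod 1)$ on $A_j$. Each $\xi_l$ is distributed
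  as $\xi$. Each interval $[i/n,(i+1)/n)$ contains exactly one of the $n$
  arguments of $q_j$, and $q_j$ is monotone. Hence, on $A_j$ the mean of
  $\xi_1,\dots,\xi_n$ differs from $\int_0^1q_j(t)\,dt=\E(\xi|A_j)$ by at
  most $1/n$. Now \eqref{eq:lip} and \eqref{eq:jensen-n} give
  \eqref{eq:dilatation}.

  \emph{Step 2.} Let $\xi=\sum_ip_i\xi_i$ be a convex combination of any
  finite number of variables from $\sI$. Put $m=\lceil\sqrt n\rceil$, and
  let $\falg$ be generated by a partition into at most $m$ events, on
  each of which $\xi$ varies by at most $1/m$. Let
  $\zeta_i=\E(\xi_i|\falg)$, so that
  $\|\xi-\sum_ip_i\zeta_i\|_\infty\leq1/m$.

  The pairs $(\zeta_i,\gae(\zeta_i))$ can be regarded as points of
  $[0,1]^{m+1}$. By Carath\'eodory's theorem, their combination with
  weights $p_i$ is a convex combination of at most $m+2$ of them. Round
  the new weights down to multiples of $1/n$ and add the remainder to one
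  of them. This yields indices $i_1,\dots,i_n$, with repetitions, such
  that the mean of the corresponding points differs from
  $\sum_ip_i(\zeta_i,\gae(\zeta_i))$ by at most $(m+2)/n$ in each
  coordinate. By \eqref{eq:lip}, \eqref{eq:jensen-n} and
  \eqref{eq:dilatation},
  \begin{align*}
    \gae(\xi)
    &\leq\gae\Big(\frac1n\sum_{l=1}^n\zeta_{i_l}\Big)+\frac1m+\frac{m+2}n
    \leq\sum_ip_i\gae(\zeta_i)+\delta+\frac1m+\frac{2m+4}n\\
    &\leq\sum_ip_i\gae(\xi_i)+2\delta+\frac1m+\frac{2m+5}n
    \leq\sum_ip_i\gae(\xi_i)+\kappa,
  \end{align*}
  where we used $2m+5\leq2\sqrt n+7\leq9\sqrt n$.

  \emph{Step 3.} Each $\xi_i\in\Linf$ is a constant plus $\osc\xi_i$ times
  an element of $\sI$. Step~2 with weights proportional to $\osc\xi_i$,
  together with (g3) and (g5), yields
  \begin{equation}
    \label{eq:all-terms}
    \gae\Big(\sum_i\xi_i\Big)\leq\sum_i\big(\gae(\xi_i)+\kappa\osc\xi_i\big)
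  \end{equation}
  for all finite families in $\Linf$. Let $\ve(\xi)$ be the infimum of
  the right-hand side over all finite families with $\sum_i\xi_i\geq\xi$;
  envelopes of this type were studied by \citet{Wan16}. Then
  \eqref{eq:sandwich} holds by \eqref{eq:all-terms} and (g4), and it
  implies (g2) for $\ve$. By its definition, $\ve$ is subadditive and
  satisfies (g3)--(g5).

  It remains to check (g1). Let $\xi$ and $\xi'$ take finitely many values
  and have the same distribution. Since the events $\{\xi'=x\}$ contain
  no atoms, each vector $(\xi,\xi_1,\xi_2,\dots)$ has the same
  distribution as some vector $(\xi',\xi'_1,\xi'_2,\dots)$. Thus,
  $\ve(\xi')\leq\ve(\xi)$, and equality follows by symmetry. The general
  case follows by rounding $\xi$ and $\xi'$ to a fine grid and applying
  \eqref{eq:lip} to $\ve$.
\end{proof}

\section{The defect of a set-valued functional}
\label{sec:defect}

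\subsection{Admissible functionals and their scalarisations}

From now on, all random sets are bounded and $Z$ denotes a deterministic
nonempty compact convex set.

\begin{definition}
  A map $\Phi$ from bounded random sets to compact convex (possibly
  empty) sets is \emph{admissible} if it satisfies (G1), (G2), (G4) and
  \begin{equation}
    \label{eq:homothety}
    \Phi(c\bX+x)=c\,\Phi(\bX)+x,\qquad c>0,\ x\in\R^d.
  \end{equation}
  The \emph{defect} of a map $\Phi$ and its distance from the sublinear
  gauges are
  \begin{align*}
    \dfc(\Phi)&=\sup_{\bX}\sup_Z\,\dH\big(\Phi(\bX+Z),\Phi(\bX)+Z\big),\\
    \Delta(\Phi)&=\inf_{\ve}\sup_{\bX}\,\dH\big(\Phi(\bX),\Gae_\ve(\bX)\big),
  \end{align*}
  where $\bX$ runs over random sets with $\bX\subseteq B$ a.s.\ and
  $\Phi(\bX)\neq\emptyset$, and $\ve$ runs over sublinear gauges.
\end{definition}

All set-valued gauges are admissible. So is, for example, the closed
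convex hull of the Vorob'ev quantile
$\{x:\P\{x\in\bX\}\geq\alpha\}$, $\alpha\in(0,1]$. For an admissible $\Phi$
and $\bX\subseteq B$ we have
$\Phi(\bX)+Z\subseteq\Phi(\bX+Z)\subseteq B+Z$. Hence, $\dfc(\Phi)$ and
$\Delta(\Phi)$ are at most $2$, and Example~\ref{ex:quantile} shows that
quantiles have the largest possible defect. By scaling, (G5) holds on
bounded sets if and only if $\dfc(\Phi)=0$.

Half-spaces are no longer in the domain of $\Phi$, and large balls take
their place. For $w\in\Sphere$ and $\xi\in\Linf$, define
\begin{equation}
  \label{eq:gw}
  \gae_w(\xi)=\sup\big\{h(\Phi(\bY),w):
  \bY\text{ is bounded and }h(\bY,w)\leq\xi\text{ a.s.}\big\}.
\end{equation}

\begin{lemma}
  \label{lemma:balls}
  If $\Phi$ is admissible, then each $\gae_w$ is a gauge, and
  \begin{equation}
    \label{eq:balls}
    h(\Phi(\bX+RB),w)-R\ \uparrow\ \gae_w(h(\bX,w))
    \qquad\text{as }R\uparrow\infty
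  \end{equation}
  for all bounded $\bX$. If $\bX\subseteq B$ and
  $\Phi(\bX)\neq\emptyset$, then
  \begin{equation}
    \label{eq:gap}
    0\leq\gae_w(h(\bX,w))-h(\Phi(\bX),w)\leq\dfc(\Phi).
  \end{equation}
\end{lemma}
\begin{proof}
  By (G4), it suffices to take $\bY=H_w(\xi)\cap RB$ with large $R$ in
  \eqref{eq:gw}. Then (G1) and (G2) imply (g1) and (g2). Property (g4) is
  obvious and shows that $\gae_w$ is finite, while (g3) and (g5) follow
  from \eqref{eq:homothety}.

  The sets $\bX+R(B-w)$ increase with $R$, and their support function at
  $w$ equals $h(\bX,w)$. Hence, the left-hand side of \eqref{eq:balls}
  increases and does not exceed the right-hand side. Conversely, let
  $h(\bY,w)\leq h(\bX,w)$, where both sets lie in $MB$, and let $t>0$. If
  $y\in\bY$ and $x\in\bX$ maximises $\langle\cdot,w\rangle$, then
  $\langle y-x,w\rangle\leq0$. Therefore,
  \begin{displaymath}
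    \|y-x+(R-t)w\|^2\leq4M^2+(R-t)^2\leq R^2
  \end{displaymath}
  for all sufficiently large $R$, depending only on $M$ and $t$. Thus,
  $\bY\subseteq\bX+RB-(R-t)w$, and so
  $h(\Phi(\bY),w)\leq h(\Phi(\bX+RB),w)-R+t$. This proves
  \eqref{eq:balls}. Finally, in the setting of \eqref{eq:gap}, the
  left-hand side of \eqref{eq:balls} lies between $h(\Phi(\bX),w)$ and
  $h(\Phi(\bX),w)+\dfc(\Phi)$.
\end{proof}

\begin{lemma}
  \label{lemma:jensen}
  Let $d\geq2$, and let $\Phi$ be admissible with $\dfc(\Phi)\leq\eps$. Put
  $\gae=\gae_v$, where $v=d^{-1/2}(1,\dots,1)$. Then
  \begin{enumerate}[(i)]
  \item $|\gae_w(\xi)-\gae(\xi)|\leq3\eps$ for all $w\in\Sphere$ and
    $\xi\in\sI$;
  \item for each $k\geq1$, the gauge $\gae$ satisfies \eqref{eq:jensen-n}
    with $n=d^k$ and $\delta=2k\eps$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) Let $u,w\in\Sphere$ with $\langle u,w\rangle>0$, and let
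  $\xi\in\sI$. The segment $[0,\xi w]$ lies between $\{0\}$ and $[0,w]$, so
  that $\Phi([0,\xi w])=[0,sw]$ for some $s\in[0,1]$. Applying
  \eqref{eq:gap} in direction $w$ gives $\gae_w(\xi)\leq s+\eps$. In
  direction $u$ it gives
  $s\langle u,w\rangle\leq\gae_u(\xi)\langle u,w\rangle$. By symmetry,
  \begin{equation}
    \label{eq:acute}
    |\gae_w(\xi)-\gae_u(\xi)|\leq\eps
    \qquad\text{if }\langle u,w\rangle>0.
  \end{equation}
  Since $d\geq2$, any two unit vectors are joined by three steps of angle
  at most $\pi/3$.

  (ii) For $\xi_1,\dots,\xi_d\in\sI$, let $\bX$ be the segment from the
  origin to $d^{-1/2}(\xi_1,\dots,\xi_d)$. Then $0\in\bX\subseteq B$,
  $h(\bX,v)=d^{-1}\sum_i\xi_i$ and $h(\bX,b_i)=d^{-1/2}\xi_i$. By
  \eqref{eq:gap} and the subadditivity of support functions,
  \begin{displaymath}
    \gae\Big(\frac1d\sum_{i=1}^d\xi_i\Big)
    \leq h(\Phi(\bX),v)+\eps
    \leq\frac1{\sqrt d}\sum_{i=1}^dh(\Phi(\bX),b_i)+\eps
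    \leq\frac1d\sum_{i=1}^d\gae_{b_i}(\xi_i)+\eps.
  \end{displaymath}
  Since $\langle b_i,v\rangle>0$, the case $k=1$ follows from
  \eqref{eq:acute}. The general case follows by induction, splitting
  $d^k$ terms into $d$ groups of equal size.
\end{proof}

\subsection{The lower bound}

For $\eps\in(0,1)$, write
\begin{displaymath}
  \omega_d(\eps)=\eps\Big(1+\frac{\log(1/\eps)}{\log d}\Big).
\end{displaymath}

\begin{theorem}
  \label{thr:stability}
  Let $d\geq2$ and $\eps\in(0,1)$. If $\Phi$ is admissible and
  $\dfc(\Phi)\leq\eps$, then
  \begin{displaymath}
    \Delta(\Phi)\leq35\,\omega_d(\eps).
  \end{displaymath}
\end{theorem}
\begin{proof}
  Let $\lambda=\log(1/\eps)/\log d$ and $k=\lceil2\lambda\rceil$, so that
  $d^{-k/2}\leq\eps$. By Lemma~\ref{lemma:jensen}(ii) and
  Proposition~\ref{prop:scalar}, there is a sublinear gauge $\ve$ with
  $|\gae-\ve|\leq(4k+10)\eps$ on $\sI$. By Lemma~\ref{lemma:jensen}(i),
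  $|\gae_w-\ve|\leq(4k+13)\eps$ on $\sI$ for all $w\in\Sphere$.

  Let $\bX\subseteq B$ and $\Phi(\bX)\neq\emptyset$. Then
  $h(\bX,w)=2\xi-1$ with $\xi\in\sI$, and \eqref{eq:gap} yields
  \begin{displaymath}
    \big|h(\Phi(\bX),w)-\ve(h(\bX,w))\big|
    \leq\eps+2(4k+13)\eps\leq(35+16\lambda)\eps.
  \end{displaymath}
  By \eqref{eq:exact}, the supremum of the left-hand side over
  $w\in\Sphere$ is the Hausdorff distance between $\Phi(\bX)$ and
  $\Gae_\ve(\bX)$.
\end{proof}

\begin{corollary}
  \label{cor:lower}
  Let $d\geq2$, and let $\Phi$ be admissible.
  \begin{enumerate}[(i)]
  \item If $\Delta=\Delta(\Phi)>0$, then \eqref{eq:lower} holds.
  \item If $\dfc(\Phi)=0$, then all nonempty values of $\Phi$ are those of
    a single sublinear set-valued gauge. In particular, a set-valued gauge
    satisfies (G5) on bounded sets if and only if the underlying scalar
    gauge is subadditive.
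  \end{enumerate}
\end{corollary}
\begin{proof}
  (i) Put $L=1+\log(2/\Delta)/\log d\geq1$ and $\eps=2^{-9}\Delta/L$. Then
  \begin{displaymath}
    1+\frac{\log(1/\eps)}{\log d}\leq L+9+\log_2L\leq11L.
  \end{displaymath}
  If $\dfc(\Phi)\leq\eps$, Theorem~\ref{thr:stability} would give
  $\Delta\leq\frac{385}{512}\Delta$, which is impossible.

  (ii) Lemma~\ref{lemma:jensen} with $\eps=0$ shows that all $\gae_w$
  coincide and that \eqref{eq:all-terms} holds with an arbitrarily small
  $\kappa$. Hence, their common value is a sublinear gauge, and the first
  claim follows from \eqref{eq:gap}. The second one follows from
  \eqref{eq:segment} and \eqref{eq:exact}.
\end{proof}

\begin{remark}
  The defect enters the proofs only through \eqref{eq:gap}, which uses
  only balls $Z=RB$. Thus, Theorem~\ref{thr:stability} and
  Corollary~\ref{cor:lower} apply to functionals that (almost) commute
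  with taking parallel sets.
\end{remark}

\section{Gauges with a small defect}
\label{sec:examples}

The defect of a set-valued gauge in $\R^d$ is controlled by splitting a
random variable into $d$ summands. The next lemma does not need (g1).

\begin{lemma}
  \label{lemma:d-terms}
  Let $\gae:\Linf\to\R$ satisfy (g2)--(g5). Assume that
  \begin{equation}
    \label{eq:d-terms}
    \gae(\xi)\leq\sum_{i=1}^d\gae(\xi_i)+\theta\osc\xi
    \qquad\text{whenever }\xi=\xi_1+\dots+\xi_d.
  \end{equation}
  Then the map $\Gae$ given by \eqref{eq:G} has defect at most $2\theta$.
\end{lemma}
\begin{proof}
  Let $\bX\subseteq B$ with $\Gae(\bX)\neq\emptyset$, let $w\in\Sphere$, and
  let $t>h(\Gae(\bX),w)$. By compactness, finitely many of the half-spaces
  in \eqref{eq:G} cut out a nonempty polytope on which
  $\langle x,w\rangle<t$. Consider the linear program of maximising
  $\langle x,w\rangle$ on this polytope. A basic optimal solution of its
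  dual has at most $d$ nonzero entries. Hence, there are
  $u_1,\dots,u_d\in\R^d$ such that
  \begin{displaymath}
    u_1+\dots+u_d=w,\qquad\sum_{i=1}^d\gae(h(\bX,u_i))<t.
  \end{displaymath}
  Put $\xi=h(\bX,w)$, $\xi_i=h(\bX,u_i)$ for $i\geq2$, and
  $\xi_1=\xi-\xi_2-\dots-\xi_d$. Then $\xi_1\leq h(\bX,u_1)$ and
  $\osc\xi\leq2$, so that \eqref{eq:d-terms} gives
  $\gae(\xi)<t+2\theta$. Consequently,
  \begin{displaymath}
    h(\Gae(\bX+Z),w)\leq\gae(\xi)+h(Z,w)\leq h(\Gae(\bX)+Z,w)+2\theta.
  \end{displaymath}
  It remains to recall that $\Gae(\bX)+Z\subseteq\Gae(\bX+Z)$.
\end{proof}

\subsection{Perturbations of average quantiles}

We perturb a mixture of average quantiles by a term that measures, on a
logarithmic scale, the number of steps of the quantile function. The
idea of counting nonzero coordinates on a logarithmic scale comes from
the known examples of almost convex functions, see \citet{Cho84} and
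\citet{Lac99}. Quantile functions do not add up when random variables
are added, and the average quantiles serve to absorb the resulting
error.

\begin{theorem}
  \label{thr:sharp}
  For each $d\geq2$ and $\eps\in(0,1)$, there is a set-valued gauge $\Gae$
  that is nonempty on all bounded random sets and satisfies
  \begin{displaymath}
    \dfc(\Gae)\leq\eps,\qquad\Delta(\Gae)\geq\omega_d(\eps)/384.
  \end{displaymath}
\end{theorem}
\begin{proof}
  With $\lambda=\log(1/\eps)/\log d$, put
  \begin{displaymath}
    K=1+\lfloor\lambda/3\rfloor,\qquad n=2d^{K-1},\qquad
    N=\frac{(n+1)(n+2)}2,\qquad\theta=\frac{\eps}{24}.
  \end{displaymath}
  Since $N\leq3n^2/2$ and $K\leq d^{K-1}$, we have
  $4KN\leq24d^{3(K-1)}\leq24/\eps$, that is,
  \begin{equation}
    \label{eq:theta}
    4K\theta\leq1/N.
  \end{equation}
  For $\xi\in\Linf$ and $j=0,\dots,n$, let
  \begin{displaymath}
    m_j(\xi)=(n+1)\int_{j/(n+1)}^{(j+1)/(n+1)}\mathsf{q}^-_t(\xi)\,dt,
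    \qquad S_j=m_j+\dots+m_n,
  \end{displaymath}
  and let $S_{n+1}=0$. For $j\leq n$, the functional $S_j$ is a positive
  multiple of a right-average quantile and so is subadditive. Thus,
  \begin{displaymath}
    \ve=\frac1N\sum_{j=0}^nS_j=\frac1N\sum_{j=0}^n(j+1)m_j
  \end{displaymath}
  is a sublinear gauge. Let $a(\xi)\in\R_+^n$ be the vector with
  components
  \begin{equation}
    \label{eq:a}
    a_j=m_j-m_{j-1}=2S_j-S_{j-1}-S_{j+1},\qquad j=1,\dots,n.
  \end{equation}
  It does not change if a constant is added to $\xi$, and
  $\|a(\xi)\|_1\leq\osc\xi$.

  For $y\in\R^n$, let $T_k(y)$ be the $\ell_1$-distance from $y$ to the set
  of vectors with at most $d^k$ nonzero components. The function $T_k$ is
  positively homogeneous, $1$-Lipschitz in the $\ell_1$-norm and bounded
  by this norm. A sum of $d$ vectors with at most $d^k$ nonzero components
  has at most $d^{k+1}$ of them, so that
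  \begin{equation}
    \label{eq:T}
    T_{k+1}(y_1+\dots+y_d)\leq T_k(y_1)+\dots+T_k(y_d).
  \end{equation}
  Define
  \begin{displaymath}
    \gae(\xi)=\ve(\xi)+\theta\psi(\xi),\qquad
    \psi(\xi)=\sum_{k=0}^{K-1}T_k(a(\xi)).
  \end{displaymath}

  \emph{The map $\gae$ is a gauge.} Only (g4) needs a proof. If
  $\xi\leq\eta$, all terms of $\mu=\sum_j(m_j(\eta)-m_j(\xi))$ are
  nonnegative. Then $\ve(\eta)-\ve(\xi)\geq\mu/N$ and
  $\|a(\eta)-a(\xi)\|_1\leq2\mu$. By \eqref{eq:theta},
  $\gae(\eta)-\gae(\xi)\geq\mu/N-2K\theta\mu\geq0$. Since $\gae\geq\ve$, we
  also have $\Gae(\bX)\supseteq\Gae_\ve(\bX)\neq\emptyset$.

  \emph{The defect is small.} Let $\xi=\xi_1+\dots+\xi_d$. The numbers
  $D_j=\sum_iS_j(\xi_i)-S_j(\xi)$ are nonnegative, and their sum $D$
  satisfies
  \begin{displaymath}
    \ve(\xi)=\sum_{i=1}^d\ve(\xi_i)-D/N.
  \end{displaymath}
  By \eqref{eq:a}, the vector $y=\sum_ia(\xi_i)$ satisfies
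  $\|y-a(\xi)\|_1\leq4D$. Bounding the term with $k=0$ by $\osc\xi$ and
  using \eqref{eq:T} for the other ones, we obtain
  \begin{displaymath}
    \psi(\xi)\leq\osc\xi+\sum_{k=1}^{K-1}\big(T_k(y)+4D\big)
    \leq\osc\xi+\sum_{i=1}^d\psi(\xi_i)+4KD.
  \end{displaymath}
  The last two displays and \eqref{eq:theta} imply \eqref{eq:d-terms}. By
  Lemma~\ref{lemma:d-terms}, $\dfc(\Gae)\leq2\theta\leq\eps$.

  \emph{The distance is large.} Let $\upsilon$ be uniform on $[0,1]$, let
  $\eta_j=\one_{\{\upsilon>j/(n+1)\}}$ for $j=1,\dots,n$, and let
  $\bar\eta$ be their mean. These variables are increasing functions of
  $\upsilon$, so that the quantile function of $\bar\eta$ is the mean of
  their quantile functions. In particular,
  $\ve(\bar\eta)=n^{-1}\sum_j\ve(\eta_j)$. Furthermore, $a(\eta_j)$ is the
  $j$th basis vector in $\R^n$, whence $\psi(\eta_j)=0$. On the other hand,
  $a(\bar\eta)=(1/n,\dots,1/n)$, and $T_k(a(\bar\eta))=1-d^k/n\geq1/2$ for
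  $k<K$. Thus,
  \begin{displaymath}
    \gae(\bar\eta)\geq\frac1n\sum_{j=1}^n\gae(\eta_j)+\frac{\theta K}2.
  \end{displaymath}
  Every sublinear gauge therefore differs from $\gae$ by at least
  $\theta K/4$ at one of $\bar\eta,\eta_1,\dots,\eta_n$. By
  \eqref{eq:segment}, $\Delta(\Gae)\geq\theta K/4=\eps K/96$. Finally,
  $K\geq1$ and $3K\geq\lambda$ imply $K\geq(1+\lambda)/4$.
\end{proof}

By Theorems~\ref{thr:stability} and~\ref{thr:sharp}, for all $d\geq2$ and
$\eps\in(0,1)$,
\begin{displaymath}
  \frac{\omega_d(\eps)}{384}
  \leq\sup\big\{\Delta(\Phi):\Phi\text{ is admissible and }
  \dfc(\Phi)\leq\eps\big\}\leq35\,\omega_d(\eps).
\end{displaymath}
In a fixed dimension, the order is $\eps\log(1/\eps)$ as
$\eps\downarrow0$. It is linear in $\eps$ exactly when $d$ grows at least
as a positive power of $1/\eps$.

\subsection{Functionals that are not law-determined}

Property (g1) was needed in Step~1 of the proof of
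Proposition~\ref{prop:scalar} to reduce the problem to finitely many
dimensions. Without it, the stability is lost completely. The example
below uses a family of events that covers $\Omega$ efficiently on average
but has no small subcover. Such families underlie the pathological
submeasures of \citet{HC75}.

\begin{proposition}
  \label{prop:no-law}
  For each $d\geq2$ and $\eps>0$, there is a map $\gae$ satisfying
  (g2)--(g5) such that the map $\Gae$ given by \eqref{eq:G} is nonempty on
  all bounded random sets, $\dfc(\Gae)\leq\eps$, and
  \begin{displaymath}
    \sup_{\bX\subseteq B}\dH\big(\Gae(\bX),\Gae_\ve(\bX)\big)\geq1/2
  \end{displaymath}
  for every subadditive $\ve$ satisfying (g2)--(g5).
\end{proposition}
\begin{proof}
  Take an integer $K\geq2/\eps$, and put $r=2d^K$. Let $J$ be a uniformly
  distributed $r$-element subset of $\{1,\dots,2r\}$. For each
  $I\subseteq\{1,\dots,2r\}$ with $|I|\leq r$, the event
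  $A_I=\{I\subseteq J\}$ has positive probability. Define
  \begin{displaymath}
    \gae^{(k)}(\xi)=\min_{|I|\leq d^k}\,\esssup_{A_I}\xi,
    \quad k=0,\dots,K,\qquad
    \gae=\frac1K\sum_{k=0}^{K-1}\gae^{(k)}.
  \end{displaymath}
  These maps satisfy (g2)--(g5). If $\xi=\xi_1+\dots+\xi_d$, taking the
  union of the $d$ minimising sets shows that
  $\gae^{(k+1)}(\xi)\leq\sum_i\gae^{(k)}(\xi_i)$. Averaging over $k<K$ and
  using $\gae^{(0)}(\xi)-\gae^{(K)}(\xi)\leq\osc\xi$ gives
  \eqref{eq:d-terms} with $\theta=1/K$. Hence, $\dfc(\Gae)\leq\eps$.

  Let $k<K$, and consider any $d+1$ of the half-spaces
  $H_w(\gae^{(k)}(h(\bX,w)))$. The union $I$ of the corresponding minimising
  sets has at most $(d+1)d^{K-1}\leq r$ elements, and on $A_I$ all these
  half-spaces almost surely contain $\bX$. By Helly's theorem and
  compactness, the half-spaces for all $w\in\Sphere$ have a common point
  $x_k$. The mean of $x_0,\dots,x_{K-1}$ belongs to $\Gae(\bX)$.

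  Finally, the variables $\eta_i=\one_{\{i\notin J\}}$, $i=1,\dots,2r$,
  satisfy $\gae(\eta_i)=0$, and their mean is the constant $1/2$. Thus,
  $\ve(\eta_i)\geq1/2$ for some $i$, and it remains to apply
  \eqref{eq:segment}.
\end{proof}

This map satisfies (G2)--(G4) and \eqref{eq:homothety}, so that (G1) is
the only assumption of Theorem~\ref{thr:stability} that it lacks.

\section{Characterisation of set-valued gauges}
\label{sec:characterisation}

The Minkowski difference of two sets is
$F\ominus Z=\{x:x+Z\subseteq F\}$. Consider the following substitute for
(G5), in which the values are allowed to be empty:
\begin{equation}
  \tag{G5$'$}
  \Phi(\bX+Z)\ominus Z=\Phi(\bX).
\end{equation}

\begin{theorem}
  \label{thr:erosion}
  A map $\Phi$ on bounded random sets is a set-valued gauge if and only if
  it is admissible, satisfies (G3) for orthogonal matrices, and satisfies
  (G5$'$) for all deterministic nonempty compact convex sets $Z$. It
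  suffices to require (G5$'$) for balls.
\end{theorem}
\begin{proof}
  For a set-valued gauge, $x+Z\subseteq\Gae(\bX+Z)$ means that
  \begin{displaymath}
    \langle x,w\rangle+h(Z,w)\leq\gae(h(\bX,w))+h(Z,w),\qquad w\in\Sphere,
  \end{displaymath}
  which is the same as $x\in\Gae(\bX)$. This proves the necessity.

  Conversely, orthogonal equivariance implies that the gauge
  $\gae=\gae_w$ from \eqref{eq:gw} does not depend on $w$. By its
  definition, $\Phi(\bX)\subseteq\Gae(\bX)$. Let $x\in\Gae(\bX)$ and
  $t\in(0,1)$. For large $R$, the set $\Phi(\bX+RB)$ contains the origin,
  and so
  \begin{displaymath}
    w\mapsto h(\Phi(\bX+RB),w)-R-\langle x,w\rangle
  \end{displaymath}
  is continuous on $\Sphere$. By \eqref{eq:balls}, these functions increase
  with $R$ to a nonnegative limit. By compactness, one of them, with $R>1$,
  exceeds $-t$ everywhere. This means that
  \begin{displaymath}
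    x+(R-t)B\subseteq\Phi\big((\bX+tB)+(R-t)B\big).
  \end{displaymath}
  By (G5$'$), $x\in\Phi(\bX+tB)$, and applying (G5$'$) again gives
  $x+(1-t)B\subseteq\Phi(\bX+B)$. The latter set is closed, so that letting
  $t\downarrow0$ yields $x+B\subseteq\Phi(\bX+B)$. A last application of
  (G5$'$) shows that $x\in\Phi(\bX)$.
\end{proof}

\end{document}
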